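# An Exact Symmetry Between the Long and Short Spaces of a Matrix in White Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—As the number of rows of a noisy matrix grows, the singular value decomposition recovers the row space (the short space) of the exact data, but not its column space (the long space). We ask whether this asymmetry is present at every finite size. For a real $p\times q$ matrix with $p>q$ in white Gaussian noise, it is: whatever the nonzero exact matrix, the canonical angles of its long space are jointly stochastically larger than those of its short space. The cause is a hidden symmetry. Written in the singular bases of the data, the minimum variance estimate has the same distribution as its transpose. When the rank and the number of selected singular vectors add up to at most $q$, exchanging the two sets of angles multiplies their joint density by an explicit factor that involves neither the signal nor the noise level. Among i.i.d. noises with zero mean and finite positive variance, only Gaussian noise obeys this exchange law. Finally, for Gaussian noise and an exact matrix of any rank, every individual overlap of singular vectors is smaller in mean square on the long side than on the short side.**

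## I. Introduction

Subspace methods start from a data matrix $M=E+N\in\mathbb R^{p\times q}$, where $E$ is exact, $N$ is noise and $p>q$. De Moor [8] called the column space of $E$ its long space and the row space its short space. He showed that, as $p\to\infty$ at fixed signal power, the singular value decomposition (SVD) of $M$ estimates the short space consistently, while the long space keeps a bias. He regarded a finite sample analysis as very hard and possibly out of reach.

This leaves a simple question. *Is the long space always the worse of the two, even if there is only one more row than there are columns, and however weak the signal?*

For a single realization the answer is no. If $E=e_1e_1^t$ and $N=e_1e_2^t$, the long space is exact and the short space is off by $45^\circ$. In distribution, the answer is yes.

**Theorem 1:** Let $p>q$, let $E\ne0$ have rank $r$, and let the elements of $N$ be independent $\mathcal N(0,\nu^2)$. Fix a nonempty set $J\subset\{1,\dots,q\}$, for instance $J=\{1,\dots,r\}$. Let $\theta^L$ be the ordered vector of canonical angles between the long space of $E$ and the span of the left singular vectors of $M$ with indices in $J$. Define $\theta^S$ likewise from the short space and the right singular vectors. Then
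$$\mathbb E\,h(\theta^L)\ \ge\ \mathbb E\,h(\theta^S)$$
for every bounded measurable $h$ that is nondecreasing in each argument. The same holds conditionally on the singular values of $M$.

The closest earlier comparisons of the two sides are limits or bounds. Limiting cosines are known when $p/q$ converges [3] and when it diverges [10], and fluctuations are studied in [2]. Limits of left, right and mixed overlaps in the bulk of the spectrum are computed in [1]. At finite size, Cai and Zhang [6] give separate bounds for the two sides that are optimal up to constant factors, which is not enough to order the two errors. Exact orderings are known for the singular values [16], [18] and, for isotropic Gaussian signals, among singular vectors on the same side [14]. To our knowledge, the exact relations between the two sides obtained here are new.

The results are arranged as follows. In Section II, we write down the distribution of the singular vectors given the singular values. In Section III, we find a symmetry of the minimum variance estimate, prove Theorem 1, and compute the size of the asymmetry. In Section IV, we derive the exchange law and show that it characterizes Gaussian noise. In Section V, we compare individual singular vectors by means of a finite sample version of the Pythagorean lemma of [8]. Section VI contains an example, and Section VII three applications.

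The theorems require no large dimension, spectral gap or high signal-to-noise ratio. The price is the Gaussian assumption, and we show that it cannot simply be dropped.

## II. The Singular Vectors Given the Singular Values

### A. The Model and the Canonical Angles

Throughout, $p>q\ge2$ and $E$ is deterministic. Except in Section IV-B, we make the following assumption.

*Assumption 1:* The elements of $N$ are independent and normally distributed, with mean zero and variance $\nu^2>0$.

We write the SVD's as
$$E=U_eS_eV_e^t,\qquad M=U_mS_mV_m^t,$$
where $U_e,U_m$ are $p\times q$ and $V_e,V_m$ are $q\times q$, with columns $u_{ej},u_{mi},v_{ej},v_{mi}$. The singular values of $E$ are $\sigma_1\ge\dots\ge\sigma_q\ge0$. Those of $M$ are $\mu_1>\dots>\mu_q>0$, the inequalities being strict with probability 1. The parts of the first SVD that belong to the $r$ nonzero singular values are $U_{e1},S_{e1},V_{e1}$. The range of a matrix is denoted by $R(\cdot)$.

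Let $J$ have $k$ elements, and let $U_J,V_J$ contain the corresponding columns of $U_m,V_m$. The $\min(k,r)$ angles in $\theta^L$ and in $\theta^S$ are listed in increasing order. Their cosines are the singular values of, respectively,
$$A=U_J^tU_{e1},\qquad B=V_J^tV_{e1}.\tag{1}$$

### B. A Conditional Density

Complete $U_m$ to an orthogonal $p\times p$ matrix $\bar U$, and put
$$X=\bar U^tU_e,\qquad Y=V_m^tV_e,\qquad \bar K=\bar U^tEV_m=XS_eY^t.$$
For $i\le q$, the elements $X_{ij}=u_{mi}^tu_{ej}$ and $Y_{ij}=v_{mi}^tv_{ej}$ are the long and short overlaps. The upper $q\times q$ block of $\bar K$ is $K=U_m^tEV_m$.

A random matrix with orthonormal columns is called *uniform* if its distribution is invariant under orthogonal transformations on the left. It is then also invariant on the right.

**Lemma 1:** The signs of the singular vectors and the completion $\bar U$ can be randomized so that, given $\mu$, the pair $(X,Y)$ has a density proportional to $e^T$ with respect to the distribution of two independent uniform matrices, where
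$$T=\frac1{\nu^2}\operatorname{tr}(S_mK)=\frac1{\nu^2}\sum_{i,j=1}^q\mu_i\sigma_jX_{ij}Y_{ij}.\tag{2}$$

*Proof:* Lebesgue measure on $\mathbb R^{p\times q}$ is invariant under left and right orthogonal transformations. It is therefore the image of a product measure $\omega(d\mu)\,d\bar U\,dV_m$ under $(\mu,\bar U,V_m)\mapsto U_mS_mV_m^t$, where $d\bar U$ and $dV_m$ are Haar measures. Multiply this product measure by the Gaussian density of $M$, which is proportional to
$$\exp\left(-\|M-E\|_F^2/2\nu^2\right)=\exp\left(-(\|\mu\|^2+\|\sigma\|^2)/2\nu^2\right)e^T.$$
This gives a random SVD of a matrix that has the required distribution. Under the Haar measures, $X$ and $Y$ are independent and uniform. ∎

This lemma is classical. It underlies the noncentral eigenvalue distributions of James [13], and the same density occurs as a posterior in Hoff [12].

We use this randomization from now on. It does not affect the angles or the quantities $X_{ij}^2$, $Y_{ij}^2$ and $X_{ij}Y_{ij}$ with $i\le q$. Expectation given $\mu$ is written $\langle\cdot\rangle$.

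## III. The Minimum Variance Estimate and Its Transpose

### A. A Hidden Symmetry

The best approximation of $E$ by linear combinations of the columns of $M$ is the minimum variance estimate of [8, Sec. III],
$$\hat E=M(M^tM)^{-1}M^tE=U_mKV_m^t.$$
At finite $p$, it cannot be computed from $M$ alone, and we use it only for the analysis. It turns out that $\hat E$ does not distinguish between long and short.

**Theorem 2:** Given $\mu$ and the diagonal matrix $D$ of singular values of $\hat E$, the matrix $K$ is distributed as $PDQ^t$. Here $P$ and $Q$ are orthogonal $q\times q$ matrices whose joint density with respect to Haar measure is proportional to
$$\exp\left(\operatorname{tr}(S_mPDQ^t)/\nu^2\right).\tag{3}$$
In particular, given $\mu$, the matrices $K$ and $K^t$ have the same distribution.

*Proof:* Suppose first that $X$ and $Y$ are independent and uniform. Multiplying $K$ on the left by an orthogonal matrix amounts to transforming the first $q$ rows of $X$. Multiplying it on the right amounts to transforming the rows of $Y$. Neither operation changes the distribution. Hence $K$ is distributed as $PDQ^t$, with $P,Q,D$ independent and $P,Q$ Haar distributed.

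By Lemma 1, the true conditional distribution results from weighting with $e^T$. This weight depends on $K$ only and equals (3). Since $S_m$ and $D$ are diagonal, (3) is symmetric in $P$ and $Q$. ∎

The rectangular problem thus contains a square one, in which $\hat E$ is the exact matrix. A reduction of rectangular random matrices to square ones is used for a different purpose in [11].

### B. Proof of Theorem 1

The upper left $q\times r$ block of a uniform $X$ has rank $r$ with probability 1. By Lemma 1, so do $K$ and $\hat E$. Hence
$$R(K)=U_m^tR(\hat E),\qquad R(K^t)=V_m^tR(E^t).$$
Let $\hat\theta$ be the canonical angles between $R(U_J)$ and $R(\hat E)$. Then $\hat\theta$ and $\theta^S$ are the angles that the span of $\{e_i:i\in J\}$ makes with $R(K)$ and with $R(K^t)$, respectively. By Theorem 2,
$$\hat\theta\ \text{ and }\ \theta^S\ \text{ have the same distribution given }\mu.\tag{4}$$

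Now put $\Pi=U_mU_m^t$ and $G=(U_{e1}^t\Pi U_{e1})^{1/2}$. The eigenvalues of $G$ are the cosines of the canonical angles between $R(E)$ and $R(M)$, and they lie in $(0,1]$. The matrix $\hat U=\Pi U_{e1}G^{-1}$ is an orthonormal basis of $R(\hat E)$. Since $U_J^t\Pi=U_J^t$, we have
$$U_J^tU_{e1}=(U_J^t\hat U)\,G.\tag{5}$$
Multiplication by a contraction increases no singular value. Hence $\theta^L_l\ge\hat\theta_l$ for all $l$. With (4), this gives
$$\langle h(\theta^L)\rangle\ge\langle h(\hat\theta)\rangle=\langle h(\theta^S)\rangle,$$
and averaging over $\mu$ completes the proof. ∎

### C. The Size of the Asymmetry

According to (4) and (5), the error in the long space has two parts. One is an exact copy, in distribution, of the error in the short space. The other is the factor $G$, which arises because $R(E)$ does not lie in $R(M)$.

The distribution of $G$ follows from a standard Wishart argument. For $n\ge r$, let $W_n=Z^tZ$, where $Z$ is $n\times r$ with mean $(S_{e1}\ \ 0)^t$ and independent normal elements of variance $\nu^2$.

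Choose coordinates such that $U_{e1}=(I_r\ \ 0)^t$. The Gram matrix $W$ of the first $r$ rows of $M$ is distributed as $W_q$. An orthogonal transformation on the right, depending only on these rows, brings $M$ to the form
$$\begin{pmatrix}W^{1/2}&0\\ N_1&N_2\end{pmatrix},$$
where $N_1$ and $N_2$ are white Gaussian and independent of $W$ and of each other.

Let $\Pi_2$ project onto the orthogonal complement of $R(N_2)$ in $\mathbb R^{p-r}$, which has dimension $p-q$. Orthogonalizing the first block column against the second replaces $N_1$ by $\Pi_2N_1$. Therefore
$$G^2=W^{1/2}(W+H)^{-1}W^{1/2},\qquad H=N_1^t\Pi_2N_1.\tag{6}$$
The matrix $H$ is central Wishart with $p-q$ degrees of freedom and independent of $W$. Hence $W+H$ is distributed as $W_p$.

For $k=r$, taking determinants in (5) gives
$$\prod_l\cos^2\theta^L_l=\frac{\det W}{\det(W+H)}\prod_l\cos^2\hat\theta_l.\tag{7}$$
We draw three conclusions for this case.

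*The mean asymmetry is explicit.* From (4) and (7),
$$\mathbb E\log\frac{\prod_l\cos^2\theta^S_l}{\prod_l\cos^2\theta^L_l}=\mathbb E\log\det W_p-\mathbb E\log\det W_q>0.\tag{8}$$
The logarithms are integrable. Indeed, the squared minors of a uniform matrix are products of beta variables, and the conditional density in Lemma 1 is at most $\exp(2\|\mu\|\|\sigma\|/\nu^2)$, which has finite expectation.

*The factor $G$ is the finite sample form of the bias in [8].* Let $p\to\infty$ with $q$ fixed, and let $S_{e1}^2/p$ have a positive definite limit. Then $(W-S_{e1}^2)/p\to0$ and $H/p\to\nu^2I_r$ in probability. Hence $G-C\to0$, where $C=S_{e1}(S_{e1}^2+p\nu^2I_r)^{-1/2}$ is the matrix of cosines in [8, eq. (16)].

*The ratio of the cosines has no detection threshold.* The mean of $W_n$ is $\Omega_n=S_{e1}^2+n\nu^2I_r$. Its $(j,l)$ element has variance $(1+\delta_{jl})\nu^2(\sigma_j^2+\sigma_l^2+n\nu^2)$, so that
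$$\mathbb E\|\Omega_n^{-1/2}W_n\Omega_n^{-1/2}-I_r\|_F^2\le r(r+1)/n.$$
For fixed $r$ and $q\to\infty$, the ratio of determinants in (7) is therefore
$$(1+o_P(1))\prod_{j=1}^r\frac{\sigma_j^2+q\nu^2}{\sigma_j^2+p\nu^2},$$
uniformly in $p>q$ and in $E$. For $r=1$ above the detection threshold, this agrees with the quotient of the limits in [3]. It remains valid at and below the threshold, where both of those limits are zero.

## IV. An Exchange Law for the Canonical Angles

### A. Gaussian Noise

How much less likely does a pair of errors become when the long and the short one are exchanged? Put
$$\delta_L=\prod_l\sin\theta^L_l,\qquad\delta_S=\prod_l\sin\theta^S_l.$$

**Theorem 3:** Let $k,r\ge1$ and $k+r\le q$. For every measurable $g\ge0$,
$$\mathbb E\left[g(\mu,\theta^L,\theta^S)\,\delta_S^{\,p-q}\right]=\mathbb E\left[g(\mu,\theta^S,\theta^L)\,\delta_S^{\,p-q}\right].\tag{9}$$
Thus the joint density $f$ of $(\theta^L,\theta^S)$, with or without conditioning on $\mu$, satisfies
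$$\frac{f(\theta,\theta')}{f(\theta',\theta)}=\left(\prod_l\frac{\sin\theta_l}{\sin\theta'_l}\right)^{p-q}.\tag{10}$$

*Proof:* For a $k\times r$ contraction $A$, put $\delta(A)=\det(I_r-A^tA)^{1/2}$. For the matrices in (1), we have $\delta(A)=\delta_L$ and $\delta(B)=\delta_S$.

We use the following known fact [9, ch. 7]. If $n\ge k+r$, a block $A$ of $k$ rows of a uniform $n\times r$ matrix has a Lebesgue density proportional to $\delta(A)^{n-k-r-1}$ on the set $\|A\|<1$. The other $n-k$ rows have Gram matrix $I_r-A^tA$. By orthogonal invariance, they equal $O(I_r-A^tA)^{1/2}$, where $O$ is uniform and independent of $A$.

Apply this to the first $r$ columns of uniform $X$ and $Y$, taking the rows in $J$. Call the two resulting uniform matrices $O_1$ and $O_2$. Let $S'$ be the $(p-k)\times(q-k)$ diagonal matrix of the $\mu_i$ with $i\notin J$. Indexing the rows of $A$ and $B$ by $J$, we can write (2) as
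$$\nu^2T=\sum_{i\in J}\sum_{j=1}^r\mu_i\sigma_jA_{ij}B_{ij}+\operatorname{tr}(S'^tO_1\Gamma O_2^t),$$
where
$$\Gamma=(I_r-A^tA)^{1/2}S_{e1}(I_r-B^tB)^{1/2}.$$
Let $F(\Gamma)$ be the average of $\exp(\operatorname{tr}(S'^tO_1\Gamma O_2^t)/\nu^2)$ over $O_1$ and $O_2$. By Lemma 1, the density of $(A,B)$ given $\mu$ is proportional to
$$\delta(A)^{p-q}\,[\delta(A)\delta(B)]^{q-k-r-1}\exp\Big(\nu^{-2}\sum_{i,j}\mu_i\sigma_jA_{ij}B_{ij}\Big)F(\Gamma).\tag{11}$$

The distributions of $O_1$ and $O_2$ are invariant on the right. Hence $F$ depends only on the singular values of the square matrix $\Gamma$, and $F(\Gamma^t)=F(\Gamma)$.

Exchanging $A$ and $B$ turns $\Gamma$ into $\Gamma^t$. Every factor of (11) except the first is therefore symmetric in $A$ and $B$. After multiplication by $\delta(B)^{p-q}$, the whole expression is symmetric. Since $\theta^L$ is the same function of $A$ as $\theta^S$ is of $B$, we obtain (9) and (10). ∎

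For the usual choice $J=\{1,\dots,r\}$, the condition is $2r\le q$. For the noise subspace $J=\{r+1,\dots,q\}$, it holds for every $r<q$. We note two consequences for the ratio $\rho=\delta_S/\delta_L$.

*One moment is universal.* Taking $g(\mu,\theta,\theta')=\prod_l(\sin\theta_l)^{q-p}$ in (9) gives
$$\mathbb E\left(\frac{\prod_l\sin\theta^S_l}{\prod_l\sin\theta^L_l}\right)^{p-q}=1.\tag{12}$$
This holds whatever the nonzero singular values of $E$ and whatever the noise level.

*A reversal by a given factor is exponentially rare in $p-q$.* Let $s>1$. By (10), $\mathbb P(\rho\le1/s)\ge s^{p-q}\,\mathbb P(\rho\ge s)$. The two events are disjoint, so
$$\mathbb P(\rho\ge s)\le\frac1{1+s^{p-q}}.\tag{13}$$

Formulas (10) and (12) have the shape of the fluctuation relations of statistical mechanics [7], and the passage from the first to the second is the usual one there.

### B. What Happens if the Noise Is Not Gaussian

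The asymptotic theory in [8] holds for i.i.d. noise with zero mean and finite fourth moment. The exchange law does not.

**Theorem 4:** Let the elements of $N$ be i.i.d. with zero mean and finite positive variance. Let $J=\{1\}$ and $E=\sigma ue_1^t$, where $u=(1,\dots,1)^t/\sqrt p$. If (9) holds for an unbounded set of values $\sigma>0$, then the noise is Gaussian. Ties among singular values may be broken by any measurable rule.

*Proof:* Define
$$\xi=u^tNe_1,\qquad\alpha=\|(I_p-uu^t)Ne_1\|,\qquad\beta=\|(I_q-e_1e_1^t)N^tu\|.$$
For each fixed $N$, first order perturbation of the simple singular value of $ue_1^t$ gives
$$(\mu_1-\sigma,\ \sigma\sin\theta^L,\ \sigma\sin\theta^S)\to(\xi,\alpha,\beta)\qquad\text{as }\sigma\to\infty.\tag{14}$$
The pair $(\xi,\alpha)$ depends on the first column of $N$ and $\beta$ on the other columns, so they are independent.

Let $g_1,g_2,g_3\ge0$ be continuous with compact support. Apply (9) to the product of these functions, evaluated at the three components on the left of (14), and multiply by $\sigma^{p-q}$. Bounded convergence gives
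$$\mathbb E[g_1(\xi)g_2(\alpha)]\ \mathbb E[g_3(\beta)\beta^{p-q}]=\mathbb E[g_1(\xi)g_3(\alpha)]\ \mathbb E[g_2(\beta)\beta^{p-q}].$$
Since $\mathbb E\beta^2>0$, we can fix $g_3$ with $\mathbb E[g_3(\beta)\beta^{p-q}]>0$. The identity then says that the distribution of $(\xi,\alpha)$ is a product measure.

Up to constants, $\xi$ and $\alpha^2$ are the sample mean and sample variance of the first column of $N$. By the Geary–Lukacs theorem [15], an i.i.d. sample of size at least two with finite variance is normal if these two statistics are independent. ∎

Theorem 1 can fail as well. Take the same $E$ with $p=3$ and $q=2$, and let the elements of $N$ be independent fair signs. Then $\alpha=0$ with probability $1/4$, while always $\beta\ge1/\sqrt3$. Since $N$ takes finitely many values, (14) shows that for all large $\sigma$,
$$\mathbb P(\sigma\sin\theta^L>\tfrac12)\le\tfrac34<1=\mathbb P(\sigma\sin\theta^S>\tfrac12).$$

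## V. Individual Singular Vectors

So far, the reference spaces were the whole of $R(E)$ and $R(E^t)$. We now return to Assumption 1 and consider one singular vector of $E$ at a time. The matrix $E$ is arbitrary and may have full rank.

### A. A Finite Sample Pythagorean Lemma

**Theorem 5:** For all $i,j\le q$,
$$\mu_i\sigma_j\,\langle Y_{ij}^2-X_{ij}^2\rangle=(p-q)\,\nu^2\,\langle X_{ij}Y_{ij}\rangle.\tag{15}$$

*Proof:* Let $x\in\mathbb R^p$ and $y\in\mathbb R^q$ be the $j$th columns of $X$ and $Y$, so that $\bar Ky=\sigma_jx$ and $\bar K^tx=\sigma_jy$. Put $m_l=\langle x_ly_l\rangle$ for $l\le q$, and
$$a_l=\langle x_ly_i\bar K_{li}\rangle\quad(l\le p),\qquad c_l=\langle x_iy_l\bar K_{il}\rangle\quad(l\le q).$$
Then
$$\sum_{l=1}^pa_l=\sigma_j\langle y_i^2\rangle,\qquad\sum_{l=1}^qc_l=\sigma_j\langle x_i^2\rangle,\qquad a_i=c_i.\tag{16}$$

Fix $l\ne i$. Let $\partial$ be the derivative along the plane rotation of rows $i$ and $l$ of $X$, so that $\partial x_i=x_l$ and $\partial x_l=-x_i$. For $l\le q$, let $\partial'$ be the corresponding derivative for $Y$. Rotations preserve the uniform distribution. Lemma 1 therefore gives
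$$\langle\partial\psi+\psi\,\partial T\rangle=0\tag{17}$$
for every polynomial $\psi$, and likewise for $\partial'$.

If $l>q$, then $\nu^2\partial T=\mu_i\bar K_{li}$. With $\psi=x_ly_i$, (17) gives $a_l=\nu^2m_i/\mu_i$.

If $l\le q$, then
$$\nu^2\partial T=\mu_iK_{li}-\mu_lK_{il},\qquad\nu^2\partial'T=\mu_iK_{il}-\mu_lK_{li}.$$
Put $a'_l=\langle x_ly_iK_{il}\rangle$ and $c'_l=\langle x_iy_lK_{li}\rangle$. With $\psi=x_ly_i$, the identities for $\partial$ and $\partial'$ read
$$\mu_ia_l-\mu_la'_l=\nu^2m_i,\qquad\mu_ia'_l-\mu_la_l=-\nu^2m_l.$$
With $\psi=x_iy_l$, the identities for $\partial'$ and $\partial$ read
$$\mu_ic_l-\mu_lc'_l=\nu^2m_i,\qquad\mu_ic'_l-\mu_lc_l=-\nu^2m_l.$$
The two linear systems coincide, and their determinant $\mu_i^2-\mu_l^2$ is nonzero. Hence $a_l=c_l$.

When we subtract the two sums in (16), only the $p-q$ terms with $l>q$ remain. This is (15). ∎

To see the connection with [8], take $i=j$ and insert the values $Y_{ii}=1$ and $X_{ii}=\sigma_i/\mu_i$, which hold under the exact orthogonality assumptions made there. Then (15) becomes $\mu_i^2=\sigma_i^2+(p-q)\nu^2$. For $p\gg q$, this is the Pythagorean relation of [8].

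### B. The Sign of the Difference

**Theorem 6:** For every $E$, every SVD of $E$ and all $i,j\le q$,
$$\mathbb E\,(u_{mi}^tu_{ej})^2<\mathbb E\,(v_{mi}^tv_{ej})^2.\tag{18}$$
With probability 1, the inequality also holds conditionally on $\mu$.

By (15), the task is to find the sign of $\langle X_{ij}Y_{ij}\rangle$. We let the noise grow as a Brownian motion, following Bru [5]. Conditioning on the path of the spectrum is the device behind the eigenvector moment flow of Bourgade and Yau [4]. The sign property (20) below is the one used to compare singular values in [16], [18].

We need the following known facts (see [5] and [16, Sec. 2]). On the open set of matrices with distinct positive singular values, $\mu_i$ is smooth, with gradient $\nabla\mu_i=u_{mi}v_{mi}^t$ and Laplacian
$$\Delta\mu_i=b_i(\mu)=\frac{p-q}{\mu_i}+\sum_{l\ne i}\left(\frac1{\mu_i-\mu_l}+\frac1{\mu_i+\mu_l}\right).\tag{19}$$
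For $p>q$, a matrix Brownian motion started in this set almost surely never leaves it.

Observe that the Jacobian matrix $b'$ of $b$ has positive elements off the diagonal:
$$\frac{\partial b_i}{\partial\mu_l}=\frac1{(\mu_i-\mu_l)^2}-\frac1{(\mu_i+\mu_l)^2}>0,\qquad l\ne i.\tag{20}$$

*Proof of Theorem 6:* Assume first that $\sigma_1>\dots>\sigma_q>0$. Fix $j$, and let $z(M)\in\mathbb R^q$ have components $z_i=X_{ij}Y_{ij}$. Thus $z(E)=e_j$.

The function $z_i$ is the derivative of $\mu_i$ in the constant direction $u_{ej}v_{ej}^t$. Differentiating (19) in that direction gives
$$\Delta z=b'(\mu)\,z.\tag{21}$$
Moving $M$ slightly in the direction $u_{ml}v_{ml}^t$ changes no singular vector. Hence
$$\nabla z_i\perp\nabla\mu_l\qquad\text{for all }i,l.\tag{22}$$

Let $N(s)$ be a standard matrix Brownian motion and put $M(s)=E+N(s)$ for $0\le s\le\nu^2$. We may take $M=M(\nu^2)$. The gradients $\nabla\mu_l$ are orthonormal, so Itô's formula gives
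$$d\mu=dw+\tfrac12b(\mu)\,ds,$$
where $w$ is a standard $q$-dimensional Brownian motion in the filtration of $N(\cdot)$. Since $b$ is locally Lipschitz, the path of $\mu$ is a function of the path of $w$. So is the solution of the linear equation
$$\dot\Phi=\tfrac12b'(\mu)\Phi,\qquad\Phi(0)=I_q.$$

All elements of $\Phi$ are nonnegative. Indeed, along a given path, (20) allows us to choose $\kappa$ such that $\frac12b'+\kappa I_q$ is elementwise nonnegative. The Picard iterates for $e^{\kappa s}\Phi(s)$ are then nonnegative.

By (21) and Itô's formula, $\zeta(s)=\Phi(s)^{-1}z(M(s))$ is a local martingale with $\zeta(0)=e_j$. By (22), its covariation with $w$ is zero. Let $\tau_n$ be the exit times of $\mu(s)$ from an increasing sequence of compact sets whose interiors exhaust $\{\mu_1>\dots>\mu_q>0\}$. Stopped at $\tau_n$, both $\Phi$ and $\zeta$ are bounded.

Take a bounded measurable $g\ge0$ and consider the row vector
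$$\eta=g(\mu(\nu^2))\,1_{\{\tau_n>\nu^2\}}\,e_i^t\Phi(\nu^2).$$
It is a bounded functional of $w$. By Itô's representation theorem [17, ch. V], it equals its mean plus a stochastic integral with respect to $w$. That integral has zero covariation with $\zeta$. Therefore
$$\mathbb E\left[g(\mu)\,1_{\{\tau_n>\nu^2\}}\,z_i(M)\right]=\mathbb E\left[\eta\,\zeta(\nu^2\wedge\tau_n)\right]=(\mathbb E\eta)\,e_j\ge0.$$
Letting $n\to\infty$, with $|z_i|\le1$, we obtain $\mathbb E[g(\mu)z_i(M)]\ge0$. Hence $\langle X_{ij}Y_{ij}\rangle\ge0$ for almost every $\mu$.

Finally, consider $d(\mu,\sigma)=\langle Y_{ij}^2-X_{ij}^2\rangle$. Through (2), it is defined and real analytic for all real vectors $\mu$ and $\sigma$. By (15) and continuity, it is nonnegative whenever both vectors are ordered and nonnegative. This covers repeated and zero values of the $\sigma_j$.

At $\mu=0$, the matrices $X$ and $Y$ are uniform, so $d(0,\sigma)=1/q-1/p>0$. For each $\sigma$, the analytic function $d(\cdot,\sigma)$ therefore vanishes only on a null set. Since $\mu$ has a density, the theorem follows. ∎

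## VI. An Example

Take $p=4$, $q=2$, $r=1$ and $J=\{1\}$, and put $\lambda=\sigma_1^2/2\nu^2$. The variable $W_n/\nu^2$ is chi-square with $n+2\ell$ degrees of freedom, where $\ell$ is Poisson with mean $\lambda$. Since $\mathbb E\log\chi^2_{m+2}-\mathbb E\log\chi^2_m=2/m$, the right side of (8) is $\mathbb E(1+\ell)^{-1}$. Formulas (8) and (12) become
$$\mathbb E\log\frac{\cos^2\theta^S}{\cos^2\theta^L}=\frac{1-e^{-\lambda}}{\lambda},\qquad\mathbb E\,\frac{\sin^2\theta^S}{\sin^2\theta^L}=1\qquad\text{for all }\lambda>0.$$

The second formula can be checked against the two limiting distributions. As $\lambda\to0$, the singular vectors become independent and uniform, with $\mathbb E\sin^2\theta^S=1/2$ and $\mathbb E\sin^{-2}\theta^L=2$. As $\lambda\to\infty$, the ratio tends to a quotient $\chi_1^2/\chi_3^2$ of independent variables, which also has mean 1.

## VII. Applications

### A. Total Linear Least Squares

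Let $r=q-1$ and $J=\{1,\dots,r\}$. The largest angle in $\theta^S$ is the angle between the total least squares direction $v_{mq}$ and the exact linear relation. By Theorem 1, it is stochastically smaller than the largest angle between the column spaces of the corrected data and the exact data. In this sense, the model is estimated better than the signals for every $p>q$.

### B. Weighted Subspace Fitting

It was noticed in [8] that the singular values of the minimum variance estimate, which concerns the long space, also determine the optimal weights for fitting the short space. Theorem 2 gives a finite sample counterpart of this coincidence. The position of the exact short space relative to $V_m$ is $R(K^t)$. Given $\mu$ and the singular values $D$ of $\hat E$, its distribution is fixed by (3). Hence $p$ and $S_e$ affect the error in the short space only through $\mu$ and $D$.

### C. Truncation of Matrices of Full Rank

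Let $E$ be arbitrary, and estimate its $k$ dominant singular vectors on each side by those of $M$. Let $\Theta^L$ and $\Theta^S$ be the diagonal matrices of canonical angles between the corresponding $k$-dimensional spaces. Summing (18) over $i,j\le k$ gives
$$\mathbb E\|\sin\Theta^L\|_F^2>\mathbb E\|\sin\Theta^S\|_F^2$$
for every $1\le k\le q$, with no assumption on the discarded singular values.

## VIII. Conclusions

In white Gaussian noise, the asymmetry between the long and the short space is present as soon as there are more rows than columns. The error in the long space consists of a copy in distribution of the error in the short space, and a further loss described by two Wishart matrices. When $k+r\le q$, the two sets of angles obey an exchange law that contains only the number $p-q$. This law singles out the Gaussian distribution among i.i.d. noises with zero mean and finite positive variance.

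For individual singular vectors of an exact matrix of rank greater than one, we have proved the ordering only in mean square. We do not know whether it always holds in distribution. Structured noise, such as that in block Hankel matrices, is not covered.
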